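# Sharp and Adaptive Modes Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the number $k$, the locations and the heights of the modes of a piecewise $\alpha$-Hölder density on $[0,1]^d$ whose discontinuities have positive $\mu$-reach. For $d\neq2$, the minimax rate for the locations is $\big((1+\mu\log k)/(n\mu^d)\big)^{1/(d+2\alpha)}$, up to constants independent of $n$, $k$ and $\mu$. The critical separation between modes is obtained by replacing $k$ with $n$. For $d=2$ the same holds up to a power of $\log(1/\mu)$. We also construct an estimator whose only input is the sample and which attains, for every fixed value of the parameters, both the optimal rates and the optimal separation threshold.

## 1 Introduction

The modes of a density summarize where a distribution concentrates, and they underlie many clustering methods. The estimation of a single mode, initiated by Parzen (1962), is well understood. Minimax rates were found by Tsybakov (1990) and Donoho and Liu (1991), and adaptation was studied by Klemelä (2005). When the density decreases like $\|y-x\|^\alpha$ around its global mode $x$, Arias-Castro, Qiao and Zheng (2022) obtain the rate $n^{-1/(d+2\alpha)}$ with a multiscale histogram that does not use $\alpha$.

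When the number of modes is unknown, the available guarantees are less precise. Dasgupta and Kpotufe (2014), Jiang and Kpotufe (2017), Eckle et al. (2018) and Sinha and Tosh (2026) recover well-separated modes at rates that are optimal up to logarithmic factors. All of them require continuity around the modes.

The closest work to ours is Henneuse (2024), cited below as [H]. It considers piecewise Hölder densities whose modes are $h_0$-separated and may lie on the discontinuities. The sharpness of the corners of the pieces is controlled by a parameter $\mu$. Write
$$\theta=\frac1{d+2\alpha},\qquad h_n=\Big(\frac{\log n}{n}\Big)^{\theta}.$$
The main theorem of [H] uses persistent homology to recover the number of modes when $h_0$ is a large multiple of $h_n$. It locates the modes at rate $h_n$ and estimates their heights at rate $h_n^\alpha$. Three questions remain.

1. The lower bounds of [H] are $n^{-\theta}$ for the separation and $(\log(1/h_0)/n)^\theta$ for the locations. Both leave a logarithmic gap.
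2. The effect of the geometry is not determined. The proof in [H] needs $h_0\gtrsim\mu^{-3}h_n$ and gives an error of order $\mu^{-1}h_n$, while its lower bounds involve only continuous densities.
3. The procedure needs $\alpha$, $\mu$ and the prominence of the modes. The prominence can be selected from the data when $h_0\gg\sqrt{h_n}$, and adaptation to $\mu$ is left open.

### Contribution

We address all three questions. Set
$$r_n(u)=\Big(\frac{1+\mu\log u}{n\mu^d}\Big)^{\theta}.$$
At confidence level $1-\eta$, we count the modes as soon as $h_0\gtrsim r_n(n/\eta)$. We estimate their locations at rate $r_n(k/\eta)$ and their heights at rate $r_n(k/\eta)^\alpha$ (Theorem 4.1). For $d\ne2$, these three quantities are optimal jointly in $n$, $\mu$, $k$ and $\eta$. For $d=2$ they are optimal up to a power of $\log(1/\mu)$ (Theorem 4.2). For fixed $\mu$, no logarithmic gap remains in any dimension.

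We then show that adaptation to all the parameters, including $\mu$, has no asymptotic cost (Theorem 4.3). One estimator, with no tuning parameter, succeeds from $h_0\asymp h_n$ on and has the optimal rate $(\log(ek)/n)^\theta$.

Our procedures never estimate the connectivity of level sets. They work as follows.

- Average the data over small test sets, either cubes or connected chains of cubes.
- Keep the test sets that exceed a surrounding annulus by a margin, and count them.
- Locate each mode again, at a finer scale determined by this count.
- If the parameters are unknown, choose the margin by examining a few candidates at a finer scale on fresh data.

Several tools come from earlier work. Comparing a candidate with its surroundings is standard in mode hunting (Burman and Polonik, 2009; Eckle et al., 2018), as is testing candidates on a second sample (Genovese et al., 2016). Scans over connected sets appear in Arias-Castro, Candès and Durand (2011). The peeling argument of Lemma 5.3 follows Arias-Castro, Qiao and Zheng (2022). Estimating the smoothness under a two-sided condition is in the spirit of Giné and Nickl (2010). Our lower bound uses the unpredictable paths of Benjamini, Pemantle and Peres (1998) and Häggström and Mossel (1998), which Arias-Castro et al. (2008) applied to detection on lattices.

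Section 2 recalls some background and Section 3 describes the model. Section 4 gives the procedures and the results, which are proved in Section 5. Three technical lemmas are proved in the Appendix.

## 2 Background

Norms are Euclidean, and $B(x,t)=\{y\in[0,1]^d:\|y-x\|\le t\}$.

### 2.1 Generalized gradient and $\mu$-reach

Let $K\subset\mathbb R^d$ be compact, with distance function $d_K$. For $x\notin K$, let $\Theta_K(x)$ be the center of the smallest ball containing the points of $K$ nearest to $x$, and put $\nabla_K(x)=(x-\Theta_K(x))/d_K(x)$. Following Chazal, Cohen-Steiner and Lieutier (2009), $\operatorname{reach}_\mu(K)\ge R$ means that $\|\nabla_K(x)\|\ge\mu$ whenever $0<d_K(x)<R$.

The one-sided derivative $\partial_vd_K(x)$ is the minimum of $\langle v,x-y\rangle/d_K(x)$ over the nearest points $y$. These points lie on a sphere centered at $x$, so $\Theta_K(x)$ is the projection of $x$ on their convex hull. This gives the standard identity
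$$\|\nabla_K(x)\|=\max_{\|v\|\le1}\partial_vd_K(x).\tag{1}$$

### 2.2 Local averages

Let $X_1,\dots,X_n$ be i.i.d. with density $f$. For a set $P$ of volume $|P|>0$, put
$$\hat f(P)=\frac{\#\{i:X_i\in P\}}{n|P|},\qquad \bar f(P)=\frac1{|P|}\int_Pf .$$
The Kullback divergence between Bernoulli laws of means $p$ and $q$ is at least $(\sqrt p-\sqrt q)^2$. Chernoff's bound therefore gives (Okamoto, 1959)
$$\mathbb P\Big(\big|\hat f(P)^{1/2}-\bar f(P)^{1/2}\big|\ge t\Big)\le2e^{-n|P|t^2}.\tag{2}$$
If $f\le\kappa$, it follows that
$$\mathbb P\big(|\hat f(P)-\bar f(P)|\ge t\big)\le2\exp\Big(-\frac{n|P|t^2}{(2\sqrt\kappa+\sqrt t)^2}\Big).\tag{3}$$

## 3 Framework

Let $0<C<L$ and $\alpha,\mu,R_\mu,h_0\in(0,1]$. A *mode* is a local maximizer of $f$ on $[0,1]^d$. The class $S_d(L,\alpha,\mu,R_\mu,C,h_0)$ of [H] consists of the densities with the following properties.

- **A1.** There are disjoint open sets $M_1,\dots,M_l$, the union of whose closures is $[0,1]^d$, such that $|f(x)-f(y)|\le L\|x-y\|^\alpha$ for $x,y$ in the same $M_i$.
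- **A2.** At each $x$, $f(x)$ is the upper limit of $f(y)$ as $y\to x$ within $\bigcup_iM_i$.
- **A3.** Every union of some of the sets $\partial M_i$ has $\mu$-reach at least $R_\mu$.
- **A4.** If $x$ is a mode and $\|y-x\|<h_0$, then $f(x)-f(y)\ge C\|x-y\|^\alpha$.

We take the $M_i$ open in $\mathbb R^d$ and their boundaries in $\mathbb R^d$, so the faces of the cube count in **A3**. Otherwise a piece could be an arbitrarily thin slab along a face, and no uniform guarantee would hold. Because of the corners of the cube, the relevant range is $\mu\le1/\sqrt d$. When $d=1$, **A3** does not depend on $\mu$ and we set $\mu=1$.

We write $x_1,\dots,x_k$ for the modes and $m_i=f(x_i)$ for their heights. By **A4**, the modes are at least $h_0$ apart, so $k=O(h_0^{-d})$.

Our upper bounds use **A1**–**A3** only through the following one-sided condition, which involves no partition.

- **B.** The density $f$ is upper semicontinuous and $f\le\kappa$. For all $x\in[0,1]^d$ and $0<r\le R_\mu$, there is a path of diameter at least $r/4$ whose closed $\mu r/8$-neighborhood in $\mathbb R^d$ is contained in $B(x,r)\cap\{f\ge f(x)-Lr^\alpha\}$.

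**Lemma 3.1.** *Assumptions **A1**–**A3** imply **B**, with $\kappa$ depending only on $d,L,\alpha,R_\mu$.*

The proof is in Appendix A. Theorems 4.1 and 4.3 hold for every density satisfying **B** and **A4**, with constants that then also depend on $\kappa$.

Unless stated otherwise, $c$ and the constants hidden in $\lesssim$ and $\asymp$ depend only on $d,L,\alpha,R_\mu,C$. In particular, they do not depend on $\mu$.

## 4 Procedures and results

### 4.1 Probes and peaks

A *family of probes* is a finite family of closed subsets of $[0,1]^d$ of equal volume. Each probe $P$ has a marked point $z_P\in P$. Probes are ranked by their score $\hat f(P)$, with ties broken by a fixed order.

A probe $P$ is a **$(\rho,\tau)$-peak** if

- it ranks first among the probes $P'$ with $\|z_{P'}-z_P\|\le3\rho$, and
- $\hat f(P)\ge\hat f(P')+\tau$ whenever $\rho\le\|z_{P'}-z_P\|\le3\rho$.

We use two families. For $1/h$ an integer, $\mathfrak C_h$ consists of the closed cubes of the regular grid of step $h$, marked at their centers. For $0<r\le1$, let $w=1/\lceil8\sqrt d/(\mu r)\rceil$. The family $\mathcal P_r$ of *chains* consists of all connected unions of $\lceil1/\mu\rceil$ cubes of $\mathfrak C_w$, marked arbitrarily.

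### 4.2 Multiple modes estimation with known parameters

Fix $\eta\in(0,1/4]$ and let $r=r_n(n/\eta)$. The constants $A_1,A_2$ below are specified in Section 5.1.4.

- Let $\hat k$ be the number of $(A_1r,A_2r^\alpha)$-peaks in $\mathcal P_r$.
- For each peak $P$, find the best chain of $\mathcal P_{r_n(\hat k/\eta)}$ contained in $B(z_P,2A_1r)$. Return its marked point $\hat x_i$ and its score $\hat m_i$.

Here and below, the output is arbitrary when a step is undefined.

**Theorem 4.1.** *There are constants $A,\Lambda$, depending only on $d,L,\alpha,R_\mu,C$, such that the following holds for all $n$, $\mu$ and $\eta\le1/4$. If $h_0\ge\Lambda\,r_n(n/\eta)$ and $f\in S_d(L,\alpha,\mu,R_\mu,C,h_0)$, then with probability at least $1-\eta$ we have $\hat k=k$ and, after relabeling,*
$$\max_i\|\hat x_i-x_i\|\le A\,r_n(k/\eta),\qquad\max_i|\hat m_i-m_i|\le A\,r_n(k/\eta)^\alpha .$$

The equation defining $r_n$ reads $n\mu^{d-1}r^{d+2\alpha}=1/\mu+\log u$. A mode may sit at the tip of a horn of length $r$ and width $\mu r$. The factor $\mu^{d-1}r^d$ is the volume of this horn, the term $1/\mu$ pays for its unknown shape, and $\log u$ pays for the number of places to examine.

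The next theorem shows that these costs cannot be avoided. Put
$$\underline r_n(u)=\Big(\frac{\omega+\mu\log u}{n\mu^d}\Big)^\theta,\qquad\omega=\begin{cases}1&\text{if }d\ne2,\\ \log^{-2}(e/\mu)&\text{if }d=2.\end{cases}$$

**Theorem 4.2.** *There is $c_0>0$, depending only on $d,L,\alpha,C$, such that the following holds for all $n$, $\mu\le1/\sqrt d$, $\eta\le1/4$, $R_\mu\le20^{-3}$ and $h_0\le c_0$. Write $S=S_d(L,\alpha,\mu,R_\mu,C,h_0)$.*

*(i) If $h_0\le c_0\,\underline r_n(n/\eta)$, every estimator of the number of modes is wrong with probability greater than $\eta$ for some $f\in S$ with one or two modes.*

*(ii) Let $1\le k\le(c_0/h_0)^d$ and $r=c_0\min(h_0,\underline r_n(k/\eta))$. Every estimator of the set of modes has Hausdorff error at least $r/2$, with probability greater than $\eta$, for some $f\in S$ with exactly $k$ modes. The same holds for estimators of $\max_im_i$, with error at least $Lr^\alpha$.*

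For $d\neq2$ we have $\underline r_n=r_n$, so the two theorems match. For $d=2$, the ratio $r_n(u)/\underline r_n(u)$ is at most $\log^{2\theta}(e/\mu)$, and it is bounded when $\mu\log u\ge1$.

### 4.3 Multiple modes estimation with unknown parameters

Split the sample into two halves, and write $\hat f$ and $\tilde f$ for the scores computed from each half. Set
$$\sigma(h)=3\sqrt{\frac{\log n}{nh^d}},\qquad J=\big\lceil\sqrt{\log\log n}\,\big\rceil .$$

1. **Calibration.** Maximize $\hat f(Q)^{1/2}-2\sigma(h)$ over dyadic $h\in[n^{-1/d},1]$ and $Q\in\mathfrak C_h$. Call the maximizer $(\hat h,\hat Q)$, and put
$$\hat\theta=\frac{\log\hat h}{\log(\log n/n)},\qquad \hat h(\ell)=1/\big\lceil(n/\ell)^{\hat\theta}\big\rceil .$$
2. **Candidates.** For $1\le j\le J$, let $\rho_j=2^j\hat h$, and let $Z_j$ be the set of centers of the $(\rho_j,j\sigma(\hat h))$-peaks of $\hat f$ in $\mathfrak C_{\hat h}$. From each nonempty difference $Z_j\setminus Z_{j'}$ pick one point, called a *witness*.
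3. **Selection.** Let $h'=\hat h(\sqrt{\log n})$ and $\sigma'=\big(\sqrt{\log n}/(nh'^d)\big)^{1/2}$. Let $Y$ be the set of centers of the $(2^Jh',J\sigma')$-peaks of $\tilde f$ in $\mathfrak C_{h'}$ that lie within $2\rho_J$ of a witness. Say that $j$ *passes* if $Z_j\ne\emptyset$ and the nearest-point map $Y\to Z_j$ is injective and moves points by at most $\rho_J$. Let $\hat\jmath$ be the largest index that passes, and set $\hat k=|Z_{\hat\jmath}|$.
4. **Refinement.** For each $z\in Z_{\hat\jmath}$, maximize $\tilde f$ over the cubes of $\mathfrak C_{\hat h(\log(e\hat k))}$ contained in $B(z,2\rho_{\hat\jmath})$. Return the center $\hat x_i$ and the score $\hat m_i$ of the maximizer.

The scale $h'$ is too fine to be used on the whole cube, where it would produce false peaks. It is reliable around the witnesses because there are at most $J^2$ of them.

**Theorem 4.3.** *For every $(L,\alpha,\mu,R_\mu,C)$ there is $\Lambda$, and for every $\eta>0$ there are $A$ and $n_0$, such that the following holds. If $n\ge n_0$, $h_0\ge\Lambda h_n$ and $f\in S_d(L,\alpha,\mu,R_\mu,C,h_0)$, then with probability at least $1-\eta$ we have $\hat k=k$ and, after relabeling,*
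$$\max_i\|\hat x_i-x_i\|\le A\Big(\frac{\log(ek)}n\Big)^{\theta},\qquad\max_i|\hat m_i-m_i|\le A\Big(\frac{\log(ek)}n\Big)^{\alpha\theta}.$$

By Theorem 4.2, the threshold and both rates are optimal even among procedures that know all the parameters. In particular, the heights escape the logarithmic cost of adaptive estimation at a fixed point (Lepski, 1991).

The constants of Theorem 4.3 depend on $\mu$. The next result shows that adaptation cannot be uniform in $\mu$.

**Proposition 4.4.** *Let $d\ge2$, $\mu\le1/\sqrt d$ and $R_\mu\le20^{-3}$. There is $c_0>0$, depending only on $d,L,\alpha,C$, with the following property. If $h_0\le c_0$ and $n\mu^{d-1}h_0^{d+2\alpha}\le c_0$, no estimator of the number of modes is correct with probability at least $3/4$ throughout*
$$S_d(L,\alpha,1/\sqrt d,R_\mu,C,h_0)\ \cup\ S_d(L,\alpha,\mu,R_\mu,C,c_0).$$

Taking $h_0\asymp h_n$, we see that any procedure satisfying Theorem 4.3 has $\log n_0\gtrsim\mu^{1-d}$ as $\mu\to0$.

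## 5 Proofs of main results

### 5.1 Proof of Theorem 4.1

We first show that the probes capture the density near every point. We then identify the peaks with the modes, and finally analyze the refinement.

#### 5.1.1 Ingredient 1: resolving families

A family of probes *resolves $f$ at scale $r$* if it has the following three properties, where $c_d$ depends only on $d$.

- Every probe has diameter at most $r$.
- For every $x$, there is a probe $P^x\subset B(x,r)$ on which $f\ge f(x)-Lr^\alpha$.
- A ball of radius $t\ge r$ meets at most $e^{c_d/\mu}(t/r)^d$ probes.

**Lemma 5.1.** *Assume **B** and let $r\le R_\mu$. Then $\mathcal P_r$ resolves $f$ at scale $r$, and its probes have volume $\gtrsim\mu^{d-1}r^d$. If $r=8\sqrt d\,h/\mu$, then $\mathfrak C_h$ also resolves $f$ at scale $r$.*

*Proof.* Let $q=\lceil1/\mu\rceil\le2/\mu$. The cubes of $\mathfrak C_w$ have diameter at most $\mu r/8$, and $w\asymp\mu r$. This gives the bounds on the diameter and the volume.

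The cubes that meet the path given by **B** lie in its $\mu r/8$-neighborhood. Their union is connected and has diameter at least $r/4$, so there are at least $2/\mu\geq q$ of them. Pruning a spanning tree of their adjacency graph leaves a chain $P^x$.

A chain can be traced from any of its cubes by a walk of $2q$ steps between touching cubes. Hence each cube belongs to at most $9^{dq}$ chains. A ball of radius $t$ meets at most $(2t/w+2)^d$ cubes, and the third property follows. For $\mathfrak C_h$, take as $P^x$ any cube meeting the path. ∎

#### 5.1.2 Ingredient 2: peaks and modes

The next lemma is deterministic and applies to arbitrary scores.

**Lemma 5.2.** *Let $f$ be upper semicontinuous and satisfy **A4**. Consider a family resolving $f$ at scale $r$, with $|\hat f(P)-\bar f(P)|\le\varepsilon$ for all $P$. Put*
$$E=Lr^\alpha+2\varepsilon,\qquad s=r+(E/C)^{1/\alpha},$$
*and assume $h_0\ge8s$. Let $P_i$ be the best probe among those with $\|z_P-x_i\|\le h_0/2$, and let $z_i=z_{P_i}$. Let $\rho\ge2s$ and $\tau>E$.*

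*(a) We have $\|z_i-x_i\|\le s$. In particular the $P_i$ are distinct.*

*(b) Every $(\rho,\tau)$-peak is one of the $P_i$.*

*(c) If $\rho\le h_0/8$ and $C(\rho-2s)^\alpha\ge\tau+E$, every $P_i$ is a $(\rho,\tau)$-peak.*

*(d) If every $P_i$ is a $(\rho,\tau)$-peak, $0<b<h_0$ and $Cb^\alpha\le\tau-E$, then on $B(z_i,2\rho)$,*
$$f(y)\le m_i-C\min(\|y-x_i\|,b)^\alpha.\tag{4}$$

*Proof.* For every $x$,
$$\hat f(P^x)\ge f(x)+\varepsilon-E.\tag{5}$$

(a) By (5), $\bar f(P_i)\ge m_i-E$, so some $y\in P_i$ has $f(y)\ge m_i-E$. Since $\|y-x_i\|<h_0$, **A4** gives $\|y-x_i\|\le s-r$.

(b) Let $P$ be a peak. Comparing it with $P^x$ and using (5), we get
$$f\le\bar f(P)+E\ \text{ on }B(z_P,2\rho),\qquad f(x)\le\bar f(P)+E-\tau\ \text{ if }\|x-z_P\|=2\rho.\tag{6}$$
Pick $y\in P$ with $f(y)\ge\bar f(P)$, and let $\mathcal M'$ be the set of modes in $B(z_P,2\rho)$. Suppose that none of them is within $s-r$ of $y$. Then, for some $t\in(s-r,h_0)$, the compact set
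$$\{x\in B(z_P,2\rho):\|x-x_i\|\ge t\text{ for all }x_i\in\mathcal M'\}$$
contains $y$. Let $x^*$ maximize $f$ on this set, so that $f(x^*)\ge\bar f(P)$. By (6), $\|x^*-z_P\|<2\rho$. Moreover, $x^*$ is not at distance $t$ from any $x_i\in\mathcal M'$, since otherwise $f(x^*)\le m_i-Ct^\alpha<\bar f(P)$. Thus $x^*$ is a mode in $B(z_P,2\rho)\setminus\mathcal M'$, which is impossible.

Hence $\|z_P-x_i\|\le s$ for some $i$, and $P_i$ ranks at least as high as $P$. Since $\|z_P-z_i\|\le2s$ and $P$ is a peak, the converse also holds. So $P=P_i$.

(c) If $\|z_{P'}-z_i\|\le3\rho$, then $\|z_{P'}-x_i\|\le h_0/2$, so $P'$ does not outrank $P_i$. If moreover $\|z_{P'}-z_i\|\ge\rho$, the distances from $x_i$ to the points of $P'$ lie in $[\rho-2s,h_0)$. By **A4** and (5),
$$\hat f(P')\le m_i-\tau-E+\varepsilon\le\hat f(P_i)-\tau.$$

(d) The marked points of distinct peaks are more than $3\rho$ apart, so $x_i$ is the only mode in $B(z_i,2\rho)$. Let $y\ne x_i$ and $t=\min(\|y-x_i\|,b)$. A maximizer of $f$ on $\{x\in B(z_i,2\rho):\|x-x_i\|\ge t\}$ is not a mode, so it lies on one of the two bounding spheres. On the inner sphere, $f\le m_i-Ct^\alpha$ by **A4**. On the outer sphere, $f\le m_i-Cb^\alpha$ by (6), since $\bar f(P_i)\le m_i$. ∎

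#### 5.1.3 Ingredient 3: local refinement

Consider a family resolving $f$ at scale $r$, with probes of volume $v$. Let $A>0$ and $b\le1$ satisfy $\min(Ar,b)\ge(4L/C)^{1/\alpha}r$. Put $t_i(P)=\max(d_P(x_i),Ar)$. We call the pair $(i,P)$ *regular* if
$$|\hat f(P)-\bar f(P)|\le\tfrac C4\min(t_i(P),b)^\alpha .$$

**Lemma 5.3.** *(a) Suppose that (4) holds on a set $W\supset B(x_i,r)$, and that $(i,P)$ is regular for all $P\subset W$. Then the best probe $P\subset W$ satisfies $\|z_P-x_i\|\le2Ar$ and $|\hat f(P)-m_i|\le C(Ar)^\alpha$.*

*(b) Suppose that $T:=nvr^{2\alpha}\gtrsim1/\mu+\log k$ and that $A$ exceeds a suitable constant. With probability at least $1-\exp(-cA^{2\alpha}T)$, all pairs with $t_i(P)\le b$ are regular.*

*Proof.* (a) Let $u=\min(Ar,b)\ge r$. The probe $P^{x_i}$ has score at least $m_i-Cu^\alpha/2$. If $d_P(x_i)>u$, then $\min(t_i(P),b)=\min(d_P(x_i),b)\ge u$, and (4) gives $\hat f(P)\le m_i-3Cu^\alpha/4$. The best probe therefore has $d_P(x_i)\le u$. Its score lies between $m_i-Cu^\alpha/2$ and $m_i+Cu^\alpha/4$.

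(b) For $j\ge0$, at most $ke^{c_d/\mu}(2^{j+1}A)^d$ pairs satisfy $2^jAr\le t_i(P)<2^{j+1}Ar$. By (3), the probability of failure is at most
$$2ke^{c_d/\mu}\sum_{j\ge0}(2^{j+1}A)^d\exp\big(-c(2^jA)^{2\alpha}T\big).$$
For large $A$, this is at most $\exp(-cA^{2\alpha}T/2)$. ∎

#### 5.1.4 Assembling the ingredients

For the family $\mathcal P_{r_n(u)}$, Lemma 5.1 gives $T\gtrsim1/\mu+\log u$.

Let $r=r_n(n/\eta)$. For large $\Lambda$ we have $r\le R_\mu$. Since $r^{-d}\le n$, the family $\mathcal P_r$ has $\lesssim ne^{c_d/\mu}$ members. By (3), there is a constant $A_0$ such that, with probability at least $1-\eta/2$, all scores are within $\varepsilon=A_0r^\alpha$ of their means.

With $E$ and $s$ as in Lemma 5.2, define the constants $A_1,A_2$ by
$$\rho=A_1r=2s+(3E/C)^{1/\alpha},\qquad\tau=A_2r^\alpha=2E.$$
If $\Lambda\ge8A_1$, Lemma 5.2 shows that the peaks are exactly $P_1,\dots,P_k$. Thus $\hat k=k$.

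For large $\Lambda$, the bound $k\lesssim h_0^{-d}$ gives $k\le n$, so $r':=r_n(k/\eta)\le r$. Apply Lemma 5.3 to the deterministic family $\mathcal P_{r'}$ with $b=h_0/2$. Choose the constant $A$ so that the failure probability in part (b) is at most $\eta/2$, and then take $\Lambda\ge2A$.

The set $W=B(z_i,2\rho)$ contains $B(x_i,r')$ and is contained in $B(x_i,b)$. Hence (4) holds on $W$ by **A4**, and every probe in $W$ has $t_i(P)\le b$. Lemma 5.3(a) concludes the proof, after enlarging $A$. ∎

### 5.2 Proof of Theorem 4.3

In this section, constants may also depend on $\mu$. We take $n$ large, uniformly in $f$ and $h_0$. Each half of the sample has at least $n/3$ points. We follow the four steps of the procedure.

**Calibration.** Let $m=\max f\in[1,\kappa]$. We first show that every $Q\in\mathfrak C_h$ satisfies
$$m-\bar f(Q)\gtrsim\min(h,h_0)^\alpha.\tag{7}$$
Let $t=c\min(h,h_0)$ with $c$ small. The modes are $h_0$-separated, so their $t$-neighborhoods cover at most half of $Q$. A maximizer of $f$ among the points at distance at least $t$ from all modes is not a mode, so it lies at distance exactly $t$ from one. By **A4**, $f\le m-Ct^\alpha$ at all these points. This proves (7).

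The first step examines at most $2n$ cubes. By (2), with probability at least $1-4n^{-2}$, all of them satisfy $|\hat f(Q)^{1/2}-\bar f(Q)^{1/2}|\le\sigma(h)$. From now on we condition on a first half of the sample with this property.

Take a dyadic $h\in[h_n,2h_n)$. Lemma 5.1 gives $Q\in\mathfrak C_h$ with $m-\bar f(Q)\lesssim h_n^\alpha$. Comparing $\hat Q$ with $Q$, we obtain
$$\big(m^{1/2}-\bar f(\hat Q)^{1/2}\big)+\sigma(\hat h)\le m^{1/2}-\bar f(Q)^{1/2}+3\sigma(h)\lesssim h_n^\alpha .$$
Both terms on the left are nonnegative. The second gives $\hat h\gtrsim h_n$. The first, with (7), gives $\min(\hat h,h_0)\lesssim h_n$. Once $\Lambda$ is large, we thus have $\hat h\asymp h_n$, with constants independent of $\Lambda$. Consequently $|\hat\theta-\theta|\lesssim1/\log n$, and
$$\hat h(\ell)\asymp(\ell/n)^\theta\quad\text{for }1\le\ell\le n.\tag{8}$$

**Candidates.** Lemma 5.2 applies to $\mathfrak C_{\hat h}$ with $s\asymp h_n$ and $E\asymp\sigma(\hat h)\asymp h_n^\alpha$. Let $b=A_3h_n$. The constant $A_3$ is fixed in the last step and depends only on the parameters and on the constants in (8). Choose a constant $j_0$ such that, for all $j\ge j_0$,
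$$\rho_j\ge2s,\qquad j\sigma(\hat h)\ge E+Cb^\alpha,\qquad C(\rho_j-2s)^\alpha\ge j\sigma(\hat h)+E.$$
Then choose $\Lambda$ so that $\rho_{j_0}\le h_0/8$ and $b<h_0$. Lemma 5.2 gives
$$Z_{j_0}=\{z_1,\dots,z_k\},\qquad Z_j\subset Z_{j_0}\quad\text{for }j\ge j_0.$$

**Selection.** By (8), $h'\asymp h_n(\log n)^{-\theta/2}$ and $\sigma'\asymp h'^\alpha$. Since $2^J=(\log n)^{o(1)}$, we have $2^Jh'=o(h_n)$. The set $Y$ therefore depends only on the cubes of $\mathfrak C_{h'}$ centered within $3\rho_J$ of a witness. There are $(\log n)^{O(1)}$ such cubes. By (3), all their scores are within $\sigma'$ of their means, except with probability
$$(\log n)^{O(1)}e^{-c\sqrt{\log n}}=o(1).$$

On this event, replace the scores of all other cubes by their means. This does not change $Y$. Since $J\to\infty$, parts (a)–(c) of Lemma 5.2 apply to the modified scores with $\rho=2^Jh'$ and $\tau=J\sigma'$. The peaks then have centers $y_1,\dots,y_k$, with $\|y_i-x_i\|\lesssim h'$, so that $\|y_i-x_i\|\le s$. The set $Y$ consists of those $y_i$ that lie within $2\rho_J$ of a witness.

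We have $\|y_i-z_i\|\le2s\le\rho_J/2$, whereas $\|y_i-z_{i'}\|\ge h_0-2s>2s$ for $i'\ne i$. Hence $j_0$ passes.

Now suppose that $j>j_0$ passes and that $Z_j\ne Z_{j_0}$. Then some $z_i\notin Z_j$ is a witness, so $y_i\in Y$. The image of $y_i$ is a point $z_{i'}$ with $i'\ne i$ and $\|y_i-z_{i'}\|\le\rho_J$. It follows that $\|y_{i'}-z_i\|\le\rho_J+4s\le2\rho_J$, so $y_{i'}\in Y$. But $y_{i'}$ is also mapped to $z_{i'}$, which contradicts injectivity.

Therefore $\hat\jmath\ge j_0$, $Z_{\hat\jmath}=\{z_1,\dots,z_k\}$ and $\hat k=k$.

**Refinement.** By Lemma 5.2(d), inequality (4) holds on $W_i=B(z_i,2\rho_{\hat\jmath})$. Let $\ell=\log(ek)\in[1,2\log n]$. The family $\mathfrak C_{\hat h(\ell)}$ does not depend on the second half of the sample. It resolves $f$ at a scale $r\asymp(\ell/n)^\theta\lesssim h_n$, with $T\asymp\ell$. For $A_3$ large we have $b\ge(4L/C)^{1/\alpha}r$. The conditions on $j_0$ imply $\rho_{\hat\jmath}\ge b$, so $W_i\supset B(x_i,r)$.

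We apply Lemma 5.3 to the scores $\tilde f$. Choose $A=A(\eta)$ so that all pairs with $t_i(P)\le b$ are regular with probability at least $1-\eta/2$. There remain at most $k(\log n)^{O(1)}$ pairs with $P\subset B(z_i,2\rho_J)$ and $t_i(P)>b$. By (3), each of them is irregular with probability at most
$$2\exp\big(-cA_3^{2\alpha}\ell^{d\theta}(\log n)^{2\alpha\theta}\big)\le2\exp\big(-\ell-(\log n)^{2\alpha\theta}\big).$$
The last inequality holds for a large constant $A_3$, because $d\theta+2\alpha\theta=1$. Since $ke^{-\ell}\le1$, these pairs are all regular with probability $1-o(1)$. Lemma 5.3(a) concludes the proof. ∎

### 5.3 Proof of Theorem 4.2 and Proposition 4.4

We raise a continuous density inside a thin horn of random shape, which creates a mode at its tip. The first lemma shows that a horn may bend at the scale of its width without violating **A3**. The second provides a random shape that rarely meets an independent copy of itself. They are proved in Appendices B and C.

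**Lemma 5.4.** *Let $d\ge2$, and let $\Gamma:[t_-,t_+]\to\mathbb R^d$ and $\varrho:[t_-,t_+]\to\mathbb R$ be $C^2$. Assume that $\langle\Gamma',e_1\rangle=1$, $\varrho(t_-)=0$, $\varrho'\ge2\mu$ and*
$$\max\big(\|\Gamma'-e_1\|,\ \varrho',\ \varrho\|\Gamma''\|,\ \varrho|\varrho''|\big)\le1/20.$$
*Let $\Omega$ be the union of the open balls of center $\Gamma(t)$ and radius $\varrho(t)$, and let $p=\Gamma(t_-)$. Then $\partial\overline\Omega=\partial\Omega$, $\operatorname{reach}_\mu(\partial\Omega)\ge\varrho(t_+)$, and $p$ is the only local minimizer of $\|\cdot-p\|$ on $\overline\Omega$.*

**Lemma 5.5.** *Let $d\ge2$, $a,D>0$, and let $q\ge2$ be an integer. There is a random even $C^2$ function $\gamma:\mathbb R\to\mathbb R^{d-1}$, vanishing at $0$ and outside $[-3q,3q]$, with $\|\gamma'\|,\|\gamma''\|\le a$ and the following property. If $\tilde\gamma$ is an independent copy and*
$$\mathcal I=\#\{t\in\{1,\dots,q\}:\|\gamma(t)-\tilde\gamma(t)\|\le4D\},$$
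*then $\mathbb Ee^{\lambda(1+\mathcal I)}\le2$ for $\lambda\le c$ when $d\ge3$, and for $\lambda\le c/\log^2q$ when $d=2$. Here $c>0$ depends only on $a,D,d$.*

In the rest of this section, constants depend only on $d,L,\alpha,C$. The scale $r$ is smaller than such a constant, which is ensured by taking $c_0$ small.

**The base density.** Fix $C<C_1<C_2<L$ with $(C_2-C_1)d^{\alpha/2}\le1/4$, and $b_0\in(0,1]$ with $C_1b_0^\alpha\le1/4$. For a finite set $\mathcal M\subset[0,1]^d$, define the density
$$f_0=\text{const}-C_1\min(d_{\mathcal M},b_0)^\alpha-(C_2-C_1)\,d_{\mathcal M}^\alpha .$$
It takes values in $[1/2,3/2]$, it is $(C_2,\alpha)$-Hölder, and its set of modes is $\mathcal M$. If $\mathcal M$ is $2h_0$-separated and $h_0\le b_0$, it satisfies **A4** with constant $C_1$.

It also satisfies **A1**–**A3** with a single piece. Indeed, at distance less than $1/2$ from the boundary of the cube, the nearest faces have orthogonal normals, so the generalized gradient has norm at least $1/\sqrt d$.

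**The horn.** Let $H=(6L/(L-C_2))^{1/\alpha}\ge6$, and fix an *anchor* $z\in[0.4,0.6]^d$. If $\mu>1/100$, which includes the case $d=1$, set $\Omega=(0,1)^d$ and $p=z-re_1$.

Otherwise, let $w=\mu r$, $q=\lceil H/\mu\rceil$, $D=14H$ and $a=1/(20D)$. Note that $Hr\le qw\le2Hr$. With $\gamma$ from Lemma 5.5, set
$$\Gamma(t)=z+\big(t,\,w\gamma(t/w)\big),\qquad\varrho(t)=2\mu(t+r)+(t-3qw)_+^3,\qquad-r\le t\le1/10 .$$
For $t\le3qw$ we have $\varrho\le Dw$ and $\|\Gamma''\|\le a/w$, while $\Gamma''=0$ for larger $t$. Also $\varrho'\le1/20$, $\varrho\le1/100$ and $0\le\varrho''\le1$. Lemma 5.4 therefore defines $\Omega$ and $p$, and gives $\operatorname{reach}_\mu(\partial\Omega)\ge\varrho(1/10)\ge20^{-3}$. The horn stays at distance at least $1/4$ from the faces of the cube. Hence the two pieces $\Omega$ and $(0,1)^d\setminus\overline\Omega$ satisfy **A3**.

In both cases, $z\in\Omega$ and $r\le\|p-z\|\le2r$.

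**The perturbed density.** Define
$$\varphi(x)=f_0(z)+4Lr^\alpha-L\|x-p\|^\alpha,\qquad g=(\varphi-f_0)_+\mathbf 1_{\overline\Omega},\qquad f=\frac{f_0+g}{1+\int g}.$$
Since $f_0+g=\max(f_0,\varphi)$ on $\overline\Omega$, the density $f$ satisfies **A1**–**A3**. Subadditivity of $t\mapsto t^\alpha$ gives
$$\varphi(x)-f_0(x)\le6Lr^\alpha-(L-C_2)\|x-z\|^\alpha.$$
Thus $g\le6Lr^\alpha$, and $g(x)=0$ for $\|x-z\|\ge Hr$. In particular $\int g\lesssim r^{d+\alpha}$, and $1+\int g\le C_1/C$. We also have $g(z)>0$ and $g(p)>0$.

A mode of $f$ at which $g=0$ is a mode of $f_0$, because $g\geq0$. A mode at which $g>0$ is a local maximizer of $\varphi$ on $\overline\Omega$, so it equals $p$. Finally, $p$ is a mode satisfying **A4** with radius $h$ as soon as
$$\varphi(p)-f_0(y)\ge C_1\|y-p\|^\alpha\quad\text{for }\|y-p\|<h.\tag{9}$$

**Lemma 5.6.** *Consider $N$ anchors at mutual distance at least $2Hr$, and put $\xi=n\mu^dr^{d+2\alpha}$. There is a constant $c_1>0$ such that, if $\xi\le c_1(\omega+\mu\log(N/\eta))$, no test between $f_0$ and the perturbed densities has all its error probabilities at most $\eta$. If $\xi\le c_1\mu\log(N/\eta)$, this remains true with $\gamma\equiv0$.*

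*Proof.* We first bound $\int g\tilde g$ for two perturbations with the same anchor.

Suppose that $\mu\le1/100$ and $g(x)>0$. Write $x-z=(x^{(1)},x^\perp)$, and choose $t$ with $\|x-\Gamma(t)\|\le\varrho(t)$. Then $t\le Hr+(t+r)/20$, so $t\le3qw$ and $\varrho(t)\le Dw$. Let $\nu\in\{0,\dots,q\}$ be the integer nearest to $|x^{(1)}|/w$. We have
$$\|x^\perp-w\gamma(\nu)\|\le Dw+a(D+1)w\le2Dw.$$
The part of $\{g>0\}$ with a given $\nu$ therefore has volume $\lesssim w^d$. It meets $\{\tilde g>0\}$ only if $\|\gamma(\nu)-\tilde\gamma(\nu)\|\le4D$. Hence
$$n\int g\tilde g\lesssim\xi(1+\mathcal I)\lesssim\xi/\mu.\tag{10}$$
If $\mu>1/100$, then (10) holds directly with $\mathcal I=0$.

Draw the anchor uniformly and $\gamma$ independently of it. Let $\chi^2$ be the divergence of the resulting mixture of the laws $\mathbb P_f^n$ from $\mathbb P_{f_0}^n$. Since $f_0\ge1/2$,
$$\int\frac{f\tilde f}{f_0}=\frac{1+\int g+\int\tilde g+\int g\tilde g/f_0}{(1+\int g)(1+\int\tilde g)}\le1+2\int g\tilde g .$$
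Perturbations with distinct anchors satisfy $g\tilde g=0$. Therefore $\chi^2\le(V-1)/N$, where $V=\mathbb E\exp(2n\int g\tilde g)$ is computed for a common anchor and independent shapes.

Take $c_1$ small. If $\xi\le2c_1\mu\log(N/\eta)$, then (10) gives $V\le\sqrt{N/\eta}\le1+N/(4\eta)$, and this also holds for $\gamma\equiv0$. Otherwise $\xi\le2c_1\omega$, and (10) with Lemma 5.5 gives $V\le2\le1+N/(4\eta)$. In both cases $\chi^2\le1/(4\eta)$.

By the Cauchy–Schwarz inequality, a test with errors at most $\eta$ would satisfy
$$9/16\le(1-\eta)^2\le\eta(1+\chi^2)\le1/2,$$
which is false. ∎

*Proof of Theorem 4.2(i).* Take $\mathcal M=\{0\}$, $r=h_0$ and $N\gtrsim h_0^{-d}$ anchors. If $\|y-p\|<h_0$, then $\|y-z\|\le3r$, so $\varphi(p)-f_0(y)\ge Lr^\alpha$. Thus (9) holds with $h=h_0$. Moreover, $g$ vanishes on $B(0,h_0)$. So $f_0\in S$ has one mode, and each perturbed density lies in $S$ and has two.

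By assumption, $\xi\le c_0^{d+2\alpha}(\omega+\mu\log(n/\eta))$. Since $\mu\log(1/\mu)\lesssim\omega$,
$$\mu\log n=\mu\log\xi+d\mu\log\tfrac1\mu+(d+2\alpha)\mu\log\tfrac1{h_0}\le\xi+O\big(\omega+\mu\log(N/\eta)\big).$$
For small $c_0$ we get $\xi\le c_1(\omega+\mu\log(N/\eta))$, and Lemma 5.6 applies. ∎

*Proof of Theorem 4.2(ii).* Let $\mathcal M$ consist of $k$ points of $[0.4,0.6]^d$ at mutual distance at least $4h_0$, and use them as anchors. For small $c_0$ we have $Hr\le h_0$ and $2h_0\le b_0$. If $\|y-p\|<h_0$, then $d_{\mathcal M}(y)=\|y-z\|\le2h_0$, and
$$\varphi(p)-f_0(y)\ge4Lr^\alpha+C_1\|y-z\|^\alpha\ge C_1\|y-p\|^\alpha .$$
So (9) holds with $h=h_0$, and $g$ vanishes within distance $h_0$ of the other modes. Hence $f\in S$, with set of modes $(\mathcal M\setminus\{z\})\cup\{p\}$. This set is at Hausdorff distance at least $r$ from $\mathcal M$. Furthermore,
$$\max f-\max f_0=\frac{4Lr^\alpha-f_0(z)\int g}{1+\int g}\ge2Lr^\alpha .$$
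An estimator contradicting (ii) would thus give a test contradicting Lemma 5.6 with $N=k$. ∎

*Proof of Proposition 4.4.* Take $r=2h_0$, a single anchor $z$, $\mathcal M=\{z,z+re_1\}$ and $\gamma\equiv0$. Then $f_0$ is bimodal and belongs to the first class. Both points of $\mathcal M$ lie in $\Omega$ and within $2r$ of $p$, so $g>0$ at both. If $\|y-p\|<c_0$ and $3c_0\le b_0$, then
$$\varphi(p)-f_0(y)\ge4Lr^\alpha+C_1d_{\mathcal M}(y)^\alpha\ge C_1\|y-p\|^\alpha.$$
So $f$ is unimodal and belongs to the second class. Since $\xi\le2^{d+2\alpha}c_0\mu$, Lemma 5.6 applies with $N=1$ and $\eta=1/4$. ∎

## 6 Discussion

For $d\ge3$, sharp corners reduce the effective sample size to $n\mu^d$ for locating a few modes. The number of modes affects the rate only once $\log k$ exceeds $1/\mu$. For fixed parameters, ignorance of $\alpha$, $\mu$ and the prominence changes neither the rates nor the order of the threshold.

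Some limitations remain. In the plane, our bounds differ by a power of $\log(1/\mu)$ when $\mu$ is very small, and a similar gap appears for planar path detection in Arias-Castro et al. (2008). Enumerating the chains of Section 4.2 takes time exponential in $1/\mu$. The adaptive procedure uses only histograms, but its guarantee is asymptotic and we have not optimized $n_0$. Proposition 4.4 shows that $n_0$ must be very large when $\mu$ is small.

## Appendix A: Proof of Lemma 3.1

Let $f_i$ be the continuous extension of $f|_{M_i}$ to $\overline{M_i}$. By **A2**, $f(x)=\max\{f_i(x):x\in\overline{M_i}\}$, so $f$ is upper semicontinuous. Fix $x$ and a piece $M$ attaining this maximum. Then $f(y)\ge f(x)-L\|y-x\|^\alpha$ on $M$. Put $K=\partial M$.

We first move away from $K$, in a variant of Lemma 3.1 of Chazal et al. (2007). Choose $x'\in M$ with $\|x'-x\|\le r/4$, and let $y$ maximize
$$\min(d_K(y),\mu r/6)-\tfrac{2\mu}3\|y-x'\|$$
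over $\overline M$. The maximum is positive, so $y\in M$ and $\|y-x'\|\le r/4$. If $d_K(y)<\mu r/6$, then **A3** and (1) give a direction in which $d_K$ grows at rate at least $\mu$, contradicting maximality. Hence $d_K(y)\ge\mu r/6$.

Let $U$ be the connected component of the open set $M\cap\{d_K>\mu r/8\}$ that contains $y$. Since $d_K=\mu r/8$ on $\partial U$, the function $d_K$ has a local maximum at some $y^*\in U$. By (1) and **A3**, $d_K(y^*)\ge R_\mu\ge r$. Thus $U$ contains an open ball of radius $7r/8$, and it is not contained in $B(y,r/4)$.

Follow a path in $U$ from $y$ until it first reaches distance $r/4$ from $y$. Its closed $\mu r/8$-neighborhood lies in $M\cap B(x,r)$, as required.

Finally, $M$ contains an open ball of radius $R_\mu$. At some point of this ball, $f$ is at most the inverse of its volume. So $f(x)$ is at most this inverse plus $Ld^{\alpha/2}$. ∎

## Appendix B: Proof of Lemma 5.4

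Let $a=1/20$, $\psi_x(t)=\varrho(t)-\|x-\Gamma(t)\|$ and $u(x)=\max_t\psi_x(t)$. Then $\Omega=\{u>0\}$ and $\overline\Omega=\{u\ge0\}$. For $x$ off the curve $\Gamma$, put $v_t=(x-\Gamma(t))/\|x-\Gamma(t)\|$, so that $\psi_x'=\varrho'+\langle v_t,\Gamma'\rangle$.

**Outside.** Let $x$ be off the curve, and let $t<t'$ both maximize $\psi_x$. Then $\psi_x'(t)\le0\le\psi_x'(t')$, so $\langle v_t,e_1\rangle\le a$ and $\langle v_{t'},e_1\rangle\ge-2a$. With $\Delta=\max(\|x-\Gamma(t)\|,\|x-\Gamma(t')\|)$, we get
$$t'-t=\langle\Gamma(t')-\Gamma(t),e_1\rangle\le3a\Delta,\qquad\|v_t-v_{t'}\|\le\frac{2\|\Gamma(t)-\Gamma(t')\|}\Delta\le8a.$$
Thus $\langle v_t,v_{t'}\rangle\ge1/2$ for any two maximizers. Differentiating the maximum, we find $\partial_vu(x)\le-1/2$ for $v=v_t$, where $t$ is any maximizer.

Outside $\overline\Omega$ we have $d_{\partial\Omega}=-u$, so (1) gives $\|\nabla_{\partial\Omega}\|\ge1/2\ge\mu$. The same derivative bound shows that each point of $\partial\Omega\setminus\{p\}$ is a limit of points where $u<0$. So is $p$, because $u(p-se_1)<0$ for $s>0$. Hence $\partial\overline\Omega=\partial\Omega$.

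**Inside.** Clearly $d_{\partial\Omega}\ge u$ on $\Omega$. We prove equality. By continuity, it suffices to treat $x\in\Omega$ off the curve. Let $t_0$ maximize $\psi_x$, and set
$$\varrho_0=\varrho(t_0),\qquad y=\Gamma(t_0)+\varrho_0v_{t_0},\qquad G(t)=\|y-\Gamma(t)\|^2-\varrho(t)^2 .$$
Then $\|x-y\|=u(x)$ and $G(t_0)=0$. Also $G'(t_0)=-2\varrho_0\psi_x'(t_0)$, so $G'(t_0)(t-t_0)\ge0$ for all $t\in[t_-,t_+]$.

If $|t-t_0|\le3\varrho_0$, then $\varrho_0\le2\varrho(t)$ and $\|y-\Gamma(t)\|\le5\varrho_0$. Therefore
$$\tfrac12G''=\|\Gamma'\|^2-\langle y-\Gamma,\Gamma''\rangle-\varrho'^2-\varrho\varrho''\ge1-10a-a^2-a>0,$$
and $G\ge0$ on this range. If $|t-t_0|\ge3\varrho_0$, then
$$\|y-\Gamma(t)\|\ge|t-t_0|-\varrho_0\ge\varrho_0+|t-t_0|/3\ge\varrho(t).$$
Hence $y\notin\Omega$, and $d_{\partial\Omega}=u$ on $\Omega$.

Now let $0<u(x)<\varrho(t_+)$, with maximizer $t_0$. If $x\ne\Gamma(t_0)$, moving toward $\Gamma(t_0)$ increases $u$ at rate $1$. If $x=\Gamma(t_0)$, then $t_0<t_+$, and moving along the curve increases $u$ at rate at least $2\mu/(1+a)\ge\mu$. By (1), $\operatorname{reach}_\mu(\partial\Omega)\ge\varrho(t_+)$.

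**The tip.** A point $x\in\overline\Omega\setminus\{p\}$ can be written as $\Gamma(t)+\varrho(t)v$, with $t>t_-$ and $\|v\|\le1$. The curve $x(s)=\Gamma(s)+\varrho(s)v$ starts at $p$, stays in $\overline\Omega$, and satisfies $\|x'-e_1\|\le2a$. Hence
$$\langle x(t)-p,x'(t)\rangle=\int_{t_-}^t\langle x'(s),x'(t)\rangle\,ds>0.$$
Moving backward along this curve decreases the distance to $p$. ∎

## Appendix C: Proof of Lemma 5.5

We use a smooth variant of the multiscale construction of Häggström and Mossel (1998). The function $\beta(t)=(1-t^2)_+^3$ is $C^2$, satisfies $|\beta'|,|\beta''|\le6$, and exceeds $1/3$ on $[-1/2,1/2]$. Let the $U_{j,i}$ be independent and uniform on the unit ball of $\mathbb R^{d-1}$, and set
$$\gamma(t)=\sum_{j\ge0:\,2^j\le q}a_j2^j\sum_{1\le i\le2q/2^j}U_{j,i}\,\beta\big(|t|/2^j-i\big).$$
The weights satisfy $\sum_ja_j=a/12$. They are proportional to $2^{-j/4}$ if $d\ge3$, and all equal if $d=2$. At each point, at most two bumps of a given level are nonzero. This gives the deterministic properties of $\gamma$.

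Condition on $\tilde\gamma$, and call $t$ a *hit* if $\|\gamma(t)-\tilde\gamma(t)\|\le4D$. Let $0\le t<t'\le q$ be integers with $2^{j+1}\le t'-t<2^{j+2}$ for some $j\ge0$, and let $i$ be an integer nearest to $t'/2^j$. The bump $(j,i)$ vanishes on $[0,t]$ and exceeds $1/3$ at $t'$. Given all variables other than $U_{j,i}$, the restriction of $\gamma$ to $[0,t]$ is fixed, while $\gamma(t')$ is uniform on a ball of radius at least $a_j2^j/3$.

So, conditionally on $\gamma|_{[0,t]}$, the time $t'$ is a hit with probability at most
$$\pi(t'-t):=\big(12D/(a_j2^j)\big)^{d-1}.$$
Put $\pi(1)=1$. Then
$$\Sigma:=\sum_{t=1}^q\pi(t)\le1+\sum_j2^{j+1}\Big(\frac{12D}{a_j2^j}\Big)^{d-1}.$$
This is $O(1)$ for $d\ge3$ and $O(\log^2q)$ for $d=2$.

By successive conditioning, $t_1<\dots<t_l$ are all hits with probability at most $\prod_i\pi(t_i-t_{i-1})$, where $t_0=0$. Expanding $e^{\lambda\mathcal I}=\prod_t\big(1+(e^\lambda-1)\mathbf 1_{t\text{ is a hit}}\big)$ gives, for $\lambda\geq0$,
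$$\mathbb Ee^{\lambda(1+\mathcal I)}\le e^\lambda\sum_{l\ge0}\big((e^\lambda-1)\Sigma\big)^l .$$
The right-hand side is at most $2$ when $\lambda\le1/(5\Sigma)$. ∎
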